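# Optimizing Non-decomposable Measures with Few Re-weightings: Tight Bounds for Smooth Non-convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that train non-convex models on non-decomposable performance measures work through a sequence of cost-weighted classification problems. We determine how long this sequence must be. In our model the class-wise rewards are arbitrary smooth functions of the weights, and a query returns their exact values and the gradient of one cost-weighted reward. To reach an $\epsilon$-stationary point with two classes, the number of successive problems needed is (i) one for the Kullback-Leibler divergence, (ii) $\Theta(\epsilon^{-1})$ for the F-measure, (iii) $\Theta(\epsilon^{-3/2})$ for the Q-mean, and (iv) $\Theta(\epsilon^{-2})$ for the Min measure. For the Q-mean on $K$ classes it is $\Theta(\min\{\sqrt K\epsilon^{-3/2},\epsilon^{-2}\})$. The lower bounds cover all randomized algorithms with any query budget. They constrain the weights to a product of balls, in a dimension polynomial in that budget and $1/\epsilon$. The upper bounds hold on every closed convex set and use $O(\epsilon^{-2})$ queries.

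## 1 Introduction

Sanyal, Kumar, Kar, Chawla and Sebastiani [1] proposed three algorithms for training neural networks on measures such as the F-measure. All three backpropagate a cost-weighted reward and revise the costs during training. DUPLE and DENIM revise them at every step, while DAME holds them fixed over an inner loop. The guarantees in [1] allow about $\epsilon^{-2}$ steps, and hence as many changes of objective.

For linear models, DAME's predecessor needs only $O(\log(1/\epsilon))$ alternations [2]. One might hope that deep models also need only a few cost-weighted problems, provided each is solved thoroughly by a good enough optimizer. We show that smoothness alone cannot give such a guarantee, and we find the best guarantee that it can give. The answer depends on the shape of the measure's level sets, and differs for each of the four measures in Table 1 of [1].

**Our Contributions.** All results concern smooth rewards accessed through exact values and one weighted gradient per query.

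1. The F-measure needs $\Omega(\epsilon^{-1})$ cost-weighted problems. DAME attains this order when its inner loops are run to approximate stationarity.
2. Every smooth measure with a curved level set, such as the Q-mean, needs $\Omega(\epsilon^{-3/2})$ problems. A lazy method, LADLE, attains this order without increasing the order of the number of steps.
3. The Min measure needs $\Omega(\epsilon^{-2})$ problems, so re-weighting at every step is optimal up to a constant.
4. With $K$ classes, the count for the Q-mean grows as $\sqrt K$ until it reaches $\epsilon^{-2}$.

The hard instances are high-dimensional reward functions on products of balls, not networks of a prescribed architecture. The bounds count changes of objective, not running time. They do not apply to a trainer that separates the gradients of the classes at no charge.

## 2 Related Work

Reductions to cost-sensitive classification include Dinkelbach's iteration for ratios [3, 2], grid search over costs [4], and bisection and Frank-Wolfe methods [5]. Their analyses assume that each subproblem is solved to near global optimality, and they conclude global optimality. We drop that assumption and ask only for stationarity. We know of no earlier lower bound on the number of subproblems in this setting.

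Two lines of work are closest to our lower bounds.

1. Carmon et al. [6] show that finding stationary points takes $\Omega(\epsilon^{-2})$ gradient queries, using a chain of hidden random directions. Arjevani et al. [7] add smooth gates that locate the end of the explored chain. We borrow both devices. These results, like recent minimax lower bounds [8], count queries. They place no limit on what many queries to one objective can achieve.
2. Arjevani and Shamir [9] bound communication rounds by assigning alternate links of a chain to two functions. This does not suffice here, because a single weighted sum of the two functions exposes every link.

Our new ingredient is a random mask that moves the rewards along a level set of the measure. It barely affects the measure, but it hides the next link from every cost vector that is not tuned to that link. The idea is reminiscent of linear secret sharing [10].

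On the algorithmic side, correcting a fresh gradient by a stale one is familiar from distributed optimization [11]. The balance that produces $\sqrt K$ is the one used for lazy Hessians by Doikov et al. [12]. For Min we use the standard prox-linear method [13].

## 3 Problem Setting

Let $\mathcal W\subseteq\mathbb R^d$ be a known closed convex set of models, with projection $\Pi$. As in [1], $P(w)$ and $N(w)$ are the average rewards on the two classes, which serve as surrogates for the true positive and true negative rates. Put $R=(P,N)$ and let $J$ be its Jacobian.

Fix a compact convex set $U\subset(0,1)^2$ with nonempty interior. An *instance* is a map $R:\mathcal W\to U$ satisfying, in operator norm,
$$\|J(w)\|\le1,\qquad \|J(w)-J(w')\|\le\|w-w'\|. \tag{1}$$
Every instance arises from the sigmoidal reward: take one positive example with score $\operatorname{logit}P(w)$ and one negative example with score $-\operatorname{logit}N(w)$.

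We maximize $F=\Psi\circ R$ for a known link $\Psi$. Write $\operatorname{res}(w,V)=\|\Pi(w+V)-w\|$. A model is *$\epsilon$-stationary* if $\operatorname{res}(w,\nabla F(w))\le\epsilon$. Without constraints, this is the criterion of Theorem 2 in [1].

A *query* consists of a model $w\in\mathcal W$ and a nonzero cost vector $c$. It returns
$$R(w)\quad\text{and}\quad J(w)^\top c,$$
the outputs of one full-batch forward and backward pass. A *round* is a maximal run of consecutive queries with the same $c$. Algorithms may remember everything and choose models and costs adaptively. In particular, one call to any gradient-based cost-sensitive trainer is one round.

### 3.1 Performance Measures

| Name | Link $\Psi(P,N)$ | Type | Optimal number of rounds |
|---|---|---|---|
| KLD | $-\mathrm{KL}\big(p\,\Vert\, pP+(1-p)(1-N)\big)$ | Parallel | $1$ |
| F-measure | $2P/\big(1+P+\frac{1-p}{p}(1-N)\big)$ | Straight | $\Theta(\epsilon^{-1})$ |
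| Q-mean | $1-\sqrt{((1-P)^2+(1-N)^2)/2}$ | Curved | $\Theta(\epsilon^{-3/2})$ |
| Min | $\min\{P,N\}$ | Corner | $\Theta(\epsilon^{-2})$ |

*Table 1: The measures of [1] and our results. Here $p$ is the proportion of positives.*

Apart from Min, links are $C^3$ on an open set $\Omega\supset U$. At a regular point, the level curve has zero curvature exactly when
$$\mathcal K=\Psi_N^2\Psi_{PP}-2\Psi_P\Psi_N\Psi_{PN}+\Psi_P^2\Psi_{NN}$$
vanishes.

**Parallel Measures**: On $U$, the gradient $\nabla\Psi$ is a multiple of one fixed vector. KLD is an example, since it depends on a single linear function of $(P,N)$.

**Straight Measures**: We have $\nabla\Psi\ne0$ and $\mathcal K=0$ on $\Omega$, and the link is not parallel. The F-measure is an example, since its level sets lie on distinct lines through a common point.

**Curved Measures**: We have $\mathcal K\neq0$ somewhere in $U$. Examples are the Q-mean, H-mean and G-mean. These three types exhaust the analytic links without critical points on a connected $\Omega$.

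**The Min Measure**: Here we assume that the interior of $U$ meets the diagonal. We call $w$ $\epsilon$-stationary if some probability vector $\lambda$ satisfies
$$\operatorname{res}(w,J(w)^\top\lambda)\le\epsilon,\qquad \langle\lambda,R(w)\rangle\le F(w)+\epsilon^2. \tag{2}$$

Constants in the binary results depend only on $\Psi$ and $U$.

## 4 Algorithms with Few Re-weightings

### 4.1 LADLE: A Lazy Technique for Smooth Measures

The gradient of $F$ splits into a part along the current cost vector and a part across it. LADLE computes the first part afresh and takes the second from an old model. The error is a product of two quantities that both vanish at that old model.

Let $G$ bound $\|\nabla\Psi\|$ and $\|\nabla^2\Psi\|$ on $U$, and put $L=\max\{1,2G\}$.

> **Algorithm 1. LADLE: LAzy Dual updates for LEarning**
>
> 1. Choose $w\in\mathcal W$ and obtain $R(w)$.
> 2. If $\nabla\Psi(R(w))=0$, return $w$. Otherwise let $c$ be its unit direction and $c^\perp$ a unit vector orthogonal to $c$. Set $\bar w\leftarrow w$ and query $\bar g\leftarrow J(w)^\top c^\perp$.
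> 3. Query $(w,c)$ and write $\nabla\Psi(R(w))=\alpha c+\beta c^\perp$.
> 4. If $|\beta|\,\|w-\bar w\|>\epsilon/8$, go to line 2.
> 5. Set $V\leftarrow\alpha J(w)^\top c+\beta\bar g$ and $\Delta\leftarrow\Pi(w+V)-w$.
> 6. If $\|\Delta\|\le\epsilon/2$, return $w$. Otherwise set $w\leftarrow w+\Delta/L$ and go to line 3.

**Theorem 1.** *Let $\epsilon\in(0,1]$. On every instance, an $\epsilon$-stationary model can be found deterministically with $O(\epsilon^{-2})$ queries and*

- *one round for a parallel link;*
- *$O(\epsilon^{-1})$ rounds for a straight link, by LADLE;*
- *$O(\epsilon^{-3/2})$ rounds for any $C^3$ link, by LADLE;*
- *$O(\epsilon^{-2})$ rounds for Min.*

### 4.2 DAME: Counting the Alternations

Let $F=\mathcal P_a/\mathcal P_b$ be a ratio of affine functions of $R$, with denominator at least $b_0>0$ on $U$. An alternation of DAME sets $v=F(w)$ and runs gradient ascent on the valuation $\mathcal P_a-v\mathcal P_b$. We consider its full-batch projected version, with the same rewards in $v$ and in the valuation.

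**Proposition 2.** *Suppose that each inner loop ascends until the valuation has residual at most $\min\{1,b_0\}\epsilon/2$. Then DAME reaches an $\epsilon$-stationary model within $O(\epsilon^{-1})$ alternations.*

Both results are proved in Appendix A.

## 5 Lower Bounds

### 5.1 Binary Measures

**Theorem 3.** *Let $s=1$ for a straight link, $s=3/2$ for a curved link, and $s=2$ for Min. For every sufficiently small $\epsilon$ and every $T$, there is a product of Euclidean balls $\mathcal W$, of dimension $\operatorname{poly}(T,1/\epsilon)$, with the following property. Any randomized algorithm that uses at most $T$ queries and $k$ rounds, and returns an $\epsilon$-stationary model with probability at least $1/2$ on every instance on $\mathcal W$, has*
$$k=\Omega(\epsilon^{-s}).$$
*The constant is independent of $T$. The bound remains true if queries also return all existing higher derivatives of $\langle c,R\rangle$.*

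Some growth of the dimension with $T$ is needed, since otherwise finite differences of $R$ would reveal the Jacobian.

The proof is in Appendix B, and we describe the idea here. The model must traverse a chain of links of length $\ell$, along which $F$ has slope about $\epsilon$. There is room for about $1/(\epsilon\ell)$ links. Smoothness allows each link a mask with slope about $\ell$. The mask dominates the signal unless the cost vector is within angle about $\epsilon/\ell$ of the normal to the local level set. If consecutive normals differ by a large multiple of this angle, no cost vector can read two consecutive links.

Over one link, the normal can turn by about $\epsilon\ell$ for a straight measure, $\ell$ for a curved measure, and $1$ at a corner. This gives $\ell\approx1$, $\sqrt\epsilon$ and $\epsilon$ respectively.

### 5.2 Case Study: The Q-mean with Many Classes

For $K\ge2$ classes, let $R:\mathcal W\to[1/4,3/4]^K$ and $\tilde R=(\mathbf 1-R)/\sqrt K$. The Q-mean is $F=1-\|\tilde R\|$. We impose (1) on the Jacobian of $\tilde R$, so smoothness is measured in the root-mean-square norm over classes. Costs now lie in $\mathbb R^K$.

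**Theorem 4.** *For all sufficiently small $\epsilon$, the optimal number of rounds for the $K$-class Q-mean is*
$$\Theta\big(\min\{\sqrt K\,\epsilon^{-3/2},\ \epsilon^{-2}\}\big),$$
*with absolute constants. The upper bound is deterministic and uses $O(\epsilon^{-2})$ queries. The lower bound holds in the sense of Theorem 3.*

The proof is in Appendix C.

## A Proofs of Theorem 1 and Proposition 2

**One step.** The function $F$ is $L$-smooth. At line 5 of LADLE,
$$\|V-\nabla F(w)\|=|\beta|\,\|(J(\bar w)-J(w))^\top c^\perp\|\le\epsilon/8.$$
Since $\Pi$ is nonexpansive, any returned model is $\epsilon$-stationary.

If a step is taken, then $\|\Delta\|>\epsilon/2$, and the projection inequality gives $\langle V,\Delta\rangle\ge\|\Delta\|^2$. Hence
$$F(w+\Delta/L)-F(w)\ge\frac{\|\Delta\|^2-\epsilon\|\Delta\|/8}{L}-\frac{\|\Delta\|^2}{2L}\ge\frac{\|\Delta\|^2}{4L}. \tag{3}$$
Each step therefore gains at least $\epsilon^2/(16L)$, and also at least $\epsilon/8$ times its length. As $\Psi$ is bounded on $U$, there are $O(\epsilon^{-2})$ steps and queries.

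**Smooth links.** Call the period between two executions of line 2 an epoch. An epoch uses two rounds. At its end, $|\beta|r>\epsilon/8$, where $r=\|w-\bar w\|$. Since $\nabla\Psi(R(\bar w))\perp c^\perp$, we have $|\beta|\le Gr$. Thus $r>\sqrt{\epsilon/(8G)}$, and the epoch gains $\Omega(\epsilon^{3/2})$.

**Straight links.** Put $\bar\theta=R(\bar w)$. By compactness there is a uniform $r_0>0$ such that, on the $r_0$-ball around $\bar\theta$, the Hessian of $\Psi$ is uniformly bounded and $\langle\nabla\Psi,c\rangle$ is uniformly positive. The level set through $\bar\theta$ contains the diameter in direction $c^\perp$.

For $\theta=\bar\theta+uc^\perp+vc$ in this ball, comparison with $\bar\theta+uc^\perp$ gives
$$|\langle\nabla\Psi(\theta),c^\perp\rangle|\le C|v|\le C'|\Psi(\theta)-\Psi(\bar\theta)|.$$
An epoch ending with $r\le r_0$ therefore gains at least $\epsilon/(8C'r_0)$. An epoch ending with $r>r_0$ gains at least $\epsilon r_0/8$. So there are $O(1/\epsilon)$ epochs.

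**Parallel links.** Here $\nabla F(w)$ is a known multiple of $J(w)^\top c$ for one fixed $c$. Take the same steps with $V=\nabla F(w)$.

**Min.** Obtain $J(w)$ in two rounds. Let $(\Delta,\lambda)$ be a saddle point of
$$\max_{w+\Delta\in\mathcal W}\ \min_\lambda\ \langle\lambda,R(w)+J(w)\Delta\rangle-\tfrac12\|\Delta\|^2,$$
where $\lambda$ ranges over probability vectors. Then $w+\Delta=\Pi(w+J^\top\lambda)$. By (1), $F(w+\Delta)$ is at least the saddle value, which is at least $\langle\lambda,R(w)\rangle+\|\Delta\|^2/2$. So either (2) holds or the step gains more than $\epsilon^2/2$. This proves Theorem 1. ∎

**Proof of Proposition 2.** The valuation starts each inner loop at zero, so the loop ends at a model $w'$ with $F(w')\ge v$. At $w'$,
$$\nabla F=\frac{\nabla(\mathcal P_a-v\mathcal P_b)-(F(w')-v)\nabla\mathcal P_b}{\mathcal P_b}.$$
For $\tau>0$ we have $\operatorname{res}(w,\tau V)\le\max\{1,\tau\}\operatorname{res}(w,V)$ [14, Theorem 10.9]. Hence
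$$\operatorname{res}(w',\nabla F)\le\epsilon/2+C(F(w')-v).$$
Each alternation either ends at an $\epsilon$-stationary model or gains at least $\epsilon/(2C)$. ∎

## B Proof of Theorem 3

All functions below are $C^1$ and piecewise $C^2$. Bounds on second derivatives are in operator norm and hold almost everywhere. The *rate* of a function along a move from $x$ to $x'$ is its derivative at $x$ in the direction $x'-x$.

### B.1 A chain with gates

Let $\psi$ equal $0$ for $t\le\frac14$, $8(t-\frac14)^2$ on $[\frac14,\frac12]$, $1-8(\frac34-t)^2$ on $[\frac12,\frac34]$, and $1$ for $t\ge\frac34$. Then
$$(\psi')^2=32\min\{\psi,1-\psi\}. \tag{4}$$
Fix a smooth $\Gamma:\mathbb R\to[0,1]$ that equals $1$ up to $1/4$ and $0$ from $1/3$ onwards.

Let $\mathbb B$ be the unit ball of $\mathbb R^D$. Let $a_1,\dots,a_n\in\mathbb R^D$ have norms in $[0.9,1.1]$, and write $\hat a=a/\|a\|$. For $y\in\mathbb B^n$ define
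$$t_j=\langle a_j,y_j\rangle,\qquad\psi_j=\psi(t_j),\qquad\Phi=\sum_j\psi_j,\qquad\Sigma=\sum_j\min\{\psi_j,1-\psi_j\},$$
$$\omega_j=\Gamma\Big(\sum_{i<j}(1-\psi_i)+\psi_j\Big),\qquad\chi_j=\Gamma\Big(\sum_{i>j}\psi_i\Big).$$

**Lemma 5.**

*(a) We have $\|\nabla\Phi\|\le7\sqrt\Sigma$. The second derivatives of $\Phi$, and the first two derivatives of $\omega_j$ and $\chi_j$, are bounded by an absolute constant. The $\omega_j$ have disjoint supports. Where $\omega_j\chi_j\ne0$, we have $|\Phi-j+1|\le2/3$.*

*(b) If $\Sigma>0$, there is a move in $\mathbb B^n$ of length at most $2$ along which every $\psi_j$ has nonnegative rate and $\Phi$ has rate at least $\sqrt\Sigma/2$.*

*(c) Suppose that $\Sigma\le1/8$ and $j$ is the first index with $\psi_j<1/2$. Near $y$, we have $\omega_j=1$, the other $\omega_i$ vanish, and $\chi_j$ is constant. If $\chi_j\neq0$, then $|\Phi-j+1|\le\Sigma$. Moving $y_j$ to $\hat a_j$ gives $t_j$ rate at least $0.4$.*

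*Proof.* (a) The first claim follows from (4). Let $S$ be the argument of any gate $\Gamma$ above. By (4), $\|\nabla S\|^2\le40S$. The Hessians of $S$ and $\Phi$ are block diagonal and bounded. Since $\Gamma$ is constant for $S\ge1/3$, the derivative bounds follow. The arguments of two distinct $\omega$'s sum to at least $1$, which gives disjointness. Finally, $|\Phi-j+1|$ is at most the sum of the arguments of $\omega_j$ and $\chi_j$.

(b) Move each $y_j$ a fraction $\psi'(t_j)/\sqrt{32\Sigma}$ of the way to $\hat a_j$. The squares of these fractions sum to $1$. Whenever $\psi'(t_j)\ne0$, we have $\|a_j\|-t_j\ge0.15$. So $\Phi$ has rate at least $0.15\sqrt{32\Sigma}$.

(c) The argument of $\omega_j$ is at most $\Sigma$. If some later $\psi_i$ is at least $1/2$, then $\chi_j=0$ nearby. Otherwise the arguments of $\omega_j$ and $\chi_j$ sum to $\Sigma$. The last claim holds because $t_j<1/2$. ∎

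Call a feasible move from $x$ to $x'$ *$\delta$-good* for a vector $V$ if it has length at most $2$ and $\langle V,x'-x\rangle\ge\delta(1+\|V\|)$.

**Lemma 6.** *Let $X$ be closed and convex, and let $\mathcal W=\ell X$. If $V$ has a $\delta$-good move at $x\in X$, then*
$$\operatorname{res}(\ell x,\sigma V/\ell)\ge\delta\min\{\ell,\ \sigma/(2\ell)\}.$$

*Proof.* Let $r=\operatorname{res}(w,g)$ and $w^+=\Pi(w+g)$. For $w'\in\mathcal W$, the inequality $\langle w+g-w^+,w'-w^+\rangle\le0$ implies
$$\langle g,w'-w\rangle\le r(\|g\|+\|w'-w\|).$$
With $w=\ell x$, $w'=\ell x'$ and $g=\sigma V/\ell$, this gives $\delta\sigma(1+\|V\|)\le r(\sigma\|V\|/\ell+2\ell)$. The claim follows. ∎

Projection onto a product acts factor by factor. Lemma 6 can therefore be applied to any group of factors, with $V$ restricted to that group.

### B.2 The masked instance

Let $x=(z,y)\in X=[-1,1]\times\mathbb B^n$, and put $w=\ell x$ and $z_j=(-1)^j$. Take masks $b_j\in\mathbb R^D$ with norms in $[0.9,1.1]$. For a constant $B$, put
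$$H=\sum_j\omega_j\,(Bz_jz+t_j),\qquad M_j=\omega_j\chi_j\langle b_j,y_j\rangle,\qquad M=\sum_jM_j.$$

**Lemma 7.** *Let $\Lambda\ge1$ and $B=4\Lambda$. For every $A$ sufficiently large in terms of $\Lambda$, there is $\delta=\delta(\Lambda,A)\in(0,1]$ with the following property. Suppose that $t_n<1/4$ at $x$, and let*
$$V=Ap_1\nabla\Phi+p_2\nabla H+q\nabla z+\mu\nabla M, \tag{5}$$
*where $p_1,p_2\in[\frac12,2]$ and $|q|\le\Lambda$. Suppose also that*
$$|\mu|\le\Lambda\big(|z-z_j|+|\Phi-j+1|\big)+\tfrac1{50}\quad\text{if }\omega_j\chi_j\ne0\text{ at }x. \tag{6}$$
*Then $V$ has a $\delta$-good move at $x$.*

*Proof.* If every $\omega_j\chi_j$ vanishes at $x$, then $\nabla M=0$. Otherwise $|\mu|\le3\Lambda$. So the last three terms of (5) have total norm at most $C\Lambda$, and $\|V\|\le14A\sqrt\Sigma+C\Lambda$. Put $\eta=1/(100\Lambda)$.

If $\Sigma>\eta$, use the move of Lemma 5(b). Its inner product with $V$ is at least $A\sqrt\Sigma/4-2C\Lambda$. For large $A$ this exceeds $A\sqrt\Sigma/8$, so the move is good.

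If $\Sigma\le\eta$, then $\|V\|$ is bounded in terms of $\Lambda$ and $A$. Since $\psi_n=0$, Lemma 5(c) provides an index $j$.

- If $|z-z_j|>\eta$, move $z$ to $z_j$. The inner product is at least $(B/2-\Lambda)\eta=0.01$.
- Otherwise move $y_j$ to $\hat a_j$. Either $M$ vanishes nearby or (6) gives $|\mu|\le0.04$. The inner product is at least $0.2-2.2\cdot0.04>0.1$. ∎

Our instances have the form
$$R=\Theta(z,\Phi)+\sigma H\nu+\rho\sum_jM_je_j,\qquad e_j=e+s_j\nu, \tag{7}$$
where $e,\nu$ is a basis of $\mathbb R^2$. We will arrange that
$$\rho\,|s_{j+1}-s_j|\ge20\sigma\quad\text{for all }j<n. \tag{8}$$
For fixed $\lambda$, the $x$-gradient of $\langle\lambda,R\rangle$ is $\sigma V$, with $V$ as in (5) and
$$p_1=\frac{\langle\lambda,\partial_\Phi\Theta\rangle}{A\sigma},\qquad p_2=\langle\lambda,\nu\rangle,\qquad q=\frac{\langle\lambda,\partial_z\Theta\rangle}{\sigma},\qquad\mu=\frac\rho\sigma\langle\lambda,e_j\rangle.$$

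### B.3 Fitting the instance to the link

For a smooth link and a regular interior point $\theta_0\in U$, put $\nu=\nabla\Psi(\theta_0)/\|\nabla\Psi(\theta_0)\|^2$, and let $e\perp\nu$ be a unit vector. The implicit function theorem gives a $C^3$ chart
$$\vartheta(u,v)=\theta_0+ue+\varphi(u,v)\nu,\qquad\Psi(\vartheta(u,v))=\Psi(\theta_0)+v.$$
At the origin, $\varphi_{uu}=-e^\top\nabla^2\Psi\,e$ and $\varphi_{uv}=-e^\top\nabla^2\Psi\,\nu$.

- For a curved link, choose $\theta_0$ with $\varphi_{uu}(0,0)\ne0$.
- For a straight link, $\varphi$ is affine in $u$. The unit normal is not constant on the interior of $U$, so we can choose $\theta_0$ with $\varphi_{uv}(0,0)\ne0$.

On a small neighbourhood, the chosen derivative has absolute value at least some $\kappa>0$, and both $\varphi_v$ and $\langle\nabla\Psi,\nu\rangle$ lie in $[3/4,4/3]$.

For Min, take an interior point $\theta_0$ on the diagonal, with $\nu=(1,1)$ and $e=(1,-1)$.

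We choose constants in the following order: a small $\gamma$, then $\Lambda$, then a large $A\ge B$, then $C_1=3/\delta$. Finally $\epsilon$ is taken small. Set
$$\sigma=C_1\epsilon\ell,\qquad n=\lfloor\gamma/(A\sigma)\rfloor,$$
and choose the remaining parameters as follows.

| Link | $\Theta(z,\Phi)$ | $s_j$ | $\rho$ | $\ell$ |
|---|---|---|---|---|
| Straight | $\vartheta(0,A\sigma\Phi)$ | $\varphi_u(0,A\sigma(j-1))$ | $20/(\kappa A)$ | $1$ |
| Curved | $\vartheta(\gamma\ell z,A\sigma\Phi)$ | $\varphi_u(\gamma\ell z_j,A\sigma(j-1))$ | $\gamma\ell^2$ | $\sqrt{20C_1\epsilon/(\kappa\gamma^2)}$ |
| Min | $\theta_0+\Lambda\sigma ze+A\sigma\Phi\nu$ | $z_j$ | $10\sigma$ | $AC_1\epsilon/\gamma$ |

In each case $n$ has order $\epsilon^{-s}$, and
$$C_1\epsilon\le\ell\le1,\qquad A\sigma\le\gamma\ell^2,\qquad\rho\le\gamma\ell^2,\qquad A\sigma n\le\gamma.$$
Below, $C$ depends only on $\Psi$ and $U$.

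The $w$-gradient of $A\sigma\Phi$ has norm at most $7A\sigma\sqrt n/\ell\le7\gamma$. By Lemma 5(a), $\|R-\theta_0\|$ and the first two $w$-derivatives of $R$ are at most $C\gamma$. So for small $\gamma$, the map $R$ is an instance. For smooth links it stays in the neighbourhood above, and $\lambda=\nabla\Psi(R)$ gives $p_1,p_2\in[1/2,2]$.

It remains to check (8) and the conditions on $q$ and $\mu$.

**Straight links.** We have $|s_{j+1}-s_j|\ge\kappa A\sigma$, which gives (8). Also $q=0$. Where $\omega_j\chi_j\ne0$, put
$$\theta'=\vartheta(\rho M_j,A\sigma(j-1))=\vartheta(0,A\sigma(j-1))+\rho M_je_j.$$
Then $\nabla\Psi(\theta')\perp e_j$ and $\|R-\theta'\|\le C\sigma(A|\Phi-j+1|+B)$. Hence
$$|\mu|\le\frac C\kappa\Big(|\Phi-j+1|+\frac BA\Big).$$
This gives (6) for $\Lambda\ge C/\kappa$ and large $A$.

**Curved links.** Here $\gamma\ell\rho/\sigma=20/\kappa$. For small $\epsilon$,
$$|s_{j+1}-s_j|\ge2\kappa\gamma\ell-CA\sigma\ge\kappa\gamma\ell,$$
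which gives (8). Since $\nabla\Psi(\Theta)\perp\partial_z\Theta$ and $\|R-\Theta\|\le C\rho$, we get $|q|\le C\gamma\ell\rho/\sigma\le C/\kappa$.

Next, $e_j$ is orthogonal to $\nabla\Psi$ at $\Theta(z_j,j-1)$. Where $\omega_j\chi_j\ne0$, that point is within $C(\gamma\ell|z-z_j|+\rho)$ of $R$. Hence
$$|\mu|\le\frac C\kappa\big(|z-z_j|+\ell\big).$$
Both conditions hold for $\Lambda\ge C/\kappa$ and small $\epsilon$.

**Min.** Take $\Lambda=1100$. Condition (8) holds with equality. Let $\lambda$ be any probability vector satisfying the second condition of (2). Then $p_1=p_2=1$ and $|q|\le\Lambda$.

Suppose that $\omega_j\chi_j\ne0$ and $z_j=1$; the case $z_j=-1$ is symmetric. Then $\mu=20\lambda_P$. If $z<1/2$, condition (6) is immediate. Otherwise
$$P-N=2\Lambda\sigma z+2\rho M_j\ge(\Lambda-22)\sigma.$$
Since $\lambda_P(P-N)\le\epsilon^2\le\sigma$, we get $\mu\le1/50$.

In all three cases, Lemmas 6 and 7 show that **no point with $t_n<1/4$ is $\epsilon$-stationary.**

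### B.4 A round uncovers at most two links

We use a standard fact about Gaussian vectors. Suppose that adaptively chosen linear functionals of an isotropic centred Gaussian vector are revealed. Then its projection onto their orthogonal complement is conditionally still centred and isotropic there, with the same variance.

Draw all $a_j,b_j$ independently from $\mathcal N(0,I_D/D)$. Call the draw *valid* if all their norms lie in $[0.9,1.1]$. By Chebyshev's inequality, validity fails with probability $O(n/D)$.

Fix the coins of an algorithm with $k\le n/2$ rounds. Treat its output as one more query in its last round, increasing $T$ by one.

Call a point *$j$-blind* if $t_i<1/4$ for all $i\ge j$. Near such a point, $\psi_i=0$ for $i\ge j$, so $\chi_j=1$ and $\omega_i=0$ for $i>j$. There (7) reads
$$R=R^{<j}+\omega_j\big(\sigma\langle a_j,y_j\rangle\nu+\rho\langle b_j,y_j\rangle e_j\big), \tag{9}$$
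where $R^{<j}$ and $\omega_j$ involve only the pairs $(a_i,b_i)$ with $i<j$.

Call a cost $c$ *masked at $j$* if $\rho|\langle c,e_j\rangle|\ge10\sigma|\langle c,\nu\rangle|$. Because $e_{j+1}-e_j=(s_{j+1}-s_j)\nu$, condition (8) shows that every cost is masked at one of any two consecutive indices.

**An ideal game.** Start with $j=0$. When a round with cost $c$ begins, a referee increases $j$ by one or two, to the first index at which $c$ is masked. Let $(\alpha,\beta)$ be the unit vector in the direction of $(\sigma\langle c,\nu\rangle,\rho\langle c,e_j\rangle)$, so that $|\alpha|\le1/10$. Put
$$g=\alpha a_j+\beta b_j,\qquad g'=\beta a_j-\alpha b_j.$$
The referee reveals $g$ and all pairs with index below $j$. For each query of the round, it reveals $\langle g',y_j\rangle$ and answers by formula (9).

The revealed data determine these answers. Indeed, the value of (9) needs only $\langle g,y_j\rangle$ and $\langle g',y_j\rangle$, and the function $\langle c,R\rangle$ in (9) involves the $j$th pair only through $g$. The latter fact covers its higher derivatives too.

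**The queries are blind.** Pairs with index above the current $j$ are independent of the history. For each query and each $i>j$, the event $t_i\ge1/4$ thus has probability at most $16/D$.

At the start of a round, $g$ and $g'$ are independent $\mathcal N(0,I_D/D)$ vectors. Orthonormalize the blocks $y_j$ of that round's queries in order. By the Gaussian fact, the projection of $g'$ onto their span has expected squared norm at most $T/D$. So except with probability $64T/D$, every query of the round has $|\langle g',y_j\rangle|\le1/8$.

On a valid draw, $\|g\|\le1.21$. Since $a_j=\alpha g+\beta g'$, we then have
$$t_j\le0.121+0.125<1/4.$$

Take $D$ to be a large multiple of $nT$. With probability above $3/4$, the draw is valid and every query is blind at the index of its round. On that event the real and ideal transcripts agree, by induction on the queries. The output then has $t_n<1/4$ and is not $\epsilon$-stationary.

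Averaging over the coins, some valid instance makes the algorithm fail with probability above $3/4$. Hence a successful algorithm has $k>n/2=\Omega(\epsilon^{-s})$. ∎

## C Proof of Theorem 4

Queries to $R$ and to $\tilde R$ are equivalent, so we work with $\tilde R$ and write $J$ for its Jacobian. The link $\Psi(\theta)=1-\|\theta\|$ has gradient and Hessian bounded by $G=4$ on the cube $[1/4,3/4]^K/\sqrt K$.

### C.1 Upper bound

If $K>1/\epsilon$, use the cost $\nabla\Psi(\tilde R(w))$ at every step. By (3), this takes $O(\epsilon^{-2})$ rounds.

Otherwise put $r=\sqrt{K\epsilon}$. Keep a stored Jacobian $J(\bar w)$ and a cost $c=\nabla\Psi(\tilde R(w_c))$. Before each step:

- If $\|w-\bar w\|>r$, reset $\bar w$ to $w$. This costs at most $K+1$ rounds.
- If $\|w-w_c\|>\epsilon/(8Gr)$, reset $w_c$ to $w$. This costs one round.

Step and stop as in LADLE, using
$$V=J(w)^\top c+J(\bar w)^\top\big(\nabla\Psi(\tilde R(w))-c\big).$$
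The error is at most $G\|w-\bar w\|\,\|w-w_c\|\le\epsilon/8$, so (3) applies. The whole path therefore has length $O(1/\epsilon)$. The number of rounds is
$$O\Big(K+\frac K{r\epsilon}+\frac r{\epsilon^2}\Big)=O(\sqrt K\epsilon^{-3/2}),$$
and there are $O(\epsilon^{-2})$ queries.

### C.2 The hard instance

For $K<800$, apply Theorem 3 to the binary Q-mean, with $U$ a small disc around $(1/2,1/2)$. Embed the binary $\tilde R$ by a linear isometry that takes $\mathbf 1/\sqrt2$ to $\mathbf 1/\sqrt K$. Costs act through their projection onto the embedded plane, so the bound transfers.

Now let $K\ge800$. For a small absolute constant $\epsilon_1$, put
$$h=\lfloor\min\{K/2,\epsilon_1/\epsilon\}\rfloor,\qquad m=\lfloor h/400\rfloor.$$
For small $\epsilon$ we have $m\ge1$. Choose $h$ disjoint groups of $2\lfloor K/(2h)\rfloor$ classes, with a balanced sign vector on each. After normalization, these vectors define an isometry $\iota:\mathbb R^h\to\mathbf 1^\perp$ with $\|\iota u\|_\infty\le\sqrt{2h/K}\,\|u\|$.

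The instance has the following variables:

- an outer chain $y\in\mathbb B^n$, with the notation of Section B.1;
- for each $j\le n$, an inner chain $\xi_j\in\mathbb B^{2m}$, with vectors $a_{ji}$ and functions $t_{ji},\psi_{ji},\omega_{ji},\Phi_j,\Sigma_j$;
- a probe $v\in\mathbb B$ and a point $z$ in the unit ball of $\mathbb R^h$.

The model is $w=(m\ell y,\ell\xi,\ell v,\ell z)$. Take unit vectors $\zeta_{ji}\in\mathbb R^h$ and matrices $G_j\in\mathbb R^{D\times h}$. The data are *valid* if the norms of all $a_j,a_{ji}$ and the singular values of all $G_j$ lie in $[0.9,1.1]$.

With $B=16000$ and constants $A'\gg A\gg B$, define
$$I_j=A\Phi_j+(t_j+2)\sum_{i>m}\psi_{ji}+\sum_{i=1}^{2m}\omega_{ji}\Big[B\langle\zeta_{ji},z\rangle+(t_{ji}+2)\,\psi\big(\langle G_j\zeta_{ji},v\rangle\big)\Big],$$
$$f=A'm\Phi+\sum_j\omega_jI_j,\qquad\Xi=\sum_j\omega_jG_j^\top v,$$
$$\tilde R=\sqrt{\tfrac14-\sigma f-\gamma^2\ell^2\|z\|^2}\ \frac{\mathbf 1}{\sqrt K}+\iota\big(\gamma\ell z-\gamma m\ell^2\,\Xi\big),\qquad\sigma=2\gamma^2m\ell^3.$$
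Expanding $\|\tilde R\|^2$ gives
$$F=1-\sqrt{\tfrac14-\sigma\tilde f},\qquad\tilde f=f+\langle z,\Xi\rangle-\tfrac{m\ell}2\|\Xi\|^2.$$

**Good moves.** Assume that $m\ell\le1/100$ and $t_n<1/4$. We find a $\delta$-good move, where $\delta$ depends only on $A$ and $A'$. A move of $y$ will be good for $\nabla_y\tilde f/m$. Any other move will be good for the gradient of $\tilde f$ in the variables moved.

If $\Sigma>1/8$, move $y$ by Lemma 5(b). The $y$-gradient of $\tilde f-A'm\Phi$ is $O(Am)$, so the move is good for large $A'$.

Otherwise take $j$ from Lemma 5(c). Locally,
$$\tilde f=A'm\Phi+I_j+\langle G_jz,v\rangle-\tfrac{m\ell}2\|G_j^\top v\|^2.$$
If $\Sigma_j>1/8$, move $\xi_j$ by Lemma 5(b). The second term of $I_j$ has nonnegative rate and gradient $O(\sqrt{\Sigma_j})$, and the third has gradient $O(B)$. So the move is good for large $A$.

In the remaining cases the relevant gradients are bounded, and a constant rate suffices. If every $\psi_{ji}\ge1/2$, move $y_j$ to $\hat a_j$. Then $\tilde f/m$ has rate at least $0.2$.

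Otherwise apply Lemma 5(c) to $\xi_j$ to get an index $i$. Put $\zeta=\zeta_{ji}$ and $g=G_j\zeta$, and use the first case below that applies.

1. If $\|z-\zeta\|>1/50$, move $z$ to $\zeta$. Since $1-\langle\zeta,z\rangle\ge\|z-\zeta\|^2/2$, the rate is at least $B/5000-2.2=1$.
2. If $\langle g,v\rangle<3/4$, move $v$ to $\hat g$. Then $I_j$ has nonnegative rate, and the other terms have total rate at least $0.15-2.2/50-2.42\,m\ell>0.08$.
3. Otherwise $\psi(\langle g,v\rangle)=1$. Moving $\xi_{ji}$ to $\hat a_{ji}$ gives rate at least $0.4$.

**Parameters.** Let $C_1=6/\delta$. Choose $\ell$ so that $\sigma=C_1\epsilon\ell$, that is,
$$\ell^2=\frac{C_1\epsilon}{2\gamma^2m},\qquad\text{and put}\quad n=\Big\lfloor\frac{\gamma}{A'm\sigma}\Big\rfloor.$$
Since $m\epsilon\le\epsilon_1$, a small enough $\epsilon_1$ ensures that
$$m\ell\le1/100,\qquad\ell\ge C_1\epsilon,\qquad A'\sigma\le\gamma\ell^2.$$

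We check that $\tilde R$ is an instance. The value and the first two derivatives of $I_j$ in $(\xi_j,v,z)$ are $O(Am)$, $O(A\sqrt m)$ and $O(A)$ respectively. In the coordinates $w$, each derivative in $y$ contributes a factor $1/(m\ell)$, and each other derivative contributes $1/\ell$. By Lemma 5(a), the second $w$-derivatives of $\sigma f$ are therefore $O(A'\sigma/\ell^2)=O(\gamma)$. Its value is $O(\gamma)$, and its gradient is $O(A'\sigma(\sqrt n+\sqrt m)/\ell)=O(\gamma)$.

The map $\Xi$ is linear in $v$, so its second $w$-derivatives are $O(1/(m\ell^2))$. Its first derivatives are $O(1/\ell)$. Hence (1) holds for a small absolute constant $\gamma$.

Each entry of $\sqrt K\tilde R$ is $1/2+O(\gamma)+O(\sqrt h\,\ell)$, and $\sqrt h\,\ell=O(\sqrt\epsilon)$. So the rewards lie in $[1/4,3/4]$.

Finally, $\nabla F$ equals $\sigma\nabla\tilde f$ times a factor in $[2/3,2]$. Apply Lemma 6 to the variables moved, with scales $(m\ell,m\sigma)$ for $y$ and $(\ell,\sigma)$ otherwise. It shows that no point with $t_n<1/4$ is $\epsilon$-stationary.

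### C.3 A round uncovers at most two inner links on average

Draw $a_j$, $a_{ji}$ and $G_j$ with independent $\mathcal N(0,1/D)$ entries. Draw the $\zeta_{ji}$ independently and uniformly from the unit sphere. By second-moment bounds, the data are invalid with probability $O(nh^2/D)$. Fix the algorithm's coins and append its output as a query, as before.

Call the pairs $(j,i)$ with $i\le m$ *stations*, and order them lexicographically. At station $(j,i)$, let $Z\subseteq\mathbb R^h$ be spanned by

- the vectors $\zeta_{ji'}$ with $i'<i$, and
- the vectors $\iota^\top c$, for the costs of all rounds that have visited a station with first index $j$.

**An ideal game.** When a round begins, the referee advances to the next station $(j,i)$. It reveals all data with outer index below $j$, the vectors $a_{ji'}$ with $i'<i$, the restriction of $G_j$ to $Z$, and $\zeta_{ji}$. It keeps advancing in this way until $\|\Pi_Z\zeta_{ji}\|\le1/10$, where $\Pi_Z$ is the orthogonal projection onto $Z$.

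Every round visits a new station, so $\dim Z\le2m$. The new vector $\zeta_{ji}$ is independent of the history, and $\mathbb E\|\Pi_Z\zeta_{ji}\|^2\le2m/h\le1/200$. By Markov's inequality, the referee stops at each station with conditional probability at least $1/2$. Thus $k$ rounds visit at most $2k$ stations in expectation. If $k\le nm/20$, the stations run out with probability at most $1/10$.

Call a query at station $(j,i)$ *blind* if
$$t_{j'}<\tfrac14\ \ (j'\ge j),\qquad t_{ji'}<\tfrac14\ \ (i'\ge i),\qquad\langle G_j\zeta_{ji},v\rangle<\tfrac14.$$
Near a blind query, the corresponding values of $\psi$ vanish. So do $\omega_{j'}$ for $j'>j$ and $\omega_{ji'}$ for $i'>i$. The resulting formula for $f$ involves only revealed data. The same holds for $\langle c,\tilde R\rangle$, because $\iota^\top c\in Z$. The value of $\tilde R$ needs only $G_j^\top v$ in addition. For each query, the referee reveals this vector and answers by these formulas. If the square root is undefined, which requires invalid data, it gives a fixed default answer.

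**The queries are blind.** The first two conditions involve vectors independent of the history. They fail with total probability $O(T(n+m)/D)$.

For the third condition, fix $j$ and orthonormalize the probes used with that index, in order, as $u_1,u_2,\dots$. Let $Z_l$ be the value of $Z$ when $u_l$ first appears. Up to that time, $G_j$ has been observed only through its restriction to $Z_l$ and through $G_j^\top u_1,\dots,G_j^\top u_{l-1}$. By the Gaussian fact,
$$\mathbb E\,\|\Pi_{Z_l^\perp}G_j^\top u_l\|^2\le h/D.$$
Except with probability $64Th/D$, these squared norms sum to at most $1/64$ over the entire run.

For fixed $j$ the space $Z$ only grows, so $\Pi_{Z^\perp}\zeta_{ji}$ lies in every $Z_l^\perp$ seen so far. The current probe lies in the span of the $u_l$ and has norm at most $1$. On valid data, Cauchy-Schwarz now gives
$$\langle G_j\zeta_{ji},v\rangle\le1.1\,\|\Pi_Z\zeta_{ji}\|+|\langle\Pi_{Z^\perp}\zeta_{ji},G_j^\top v\rangle|\le0.11+0.125<\tfrac14.$$

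Take $D$ to be a large enough polynomial in $T$ and $1/\epsilon$. With probability above $3/4$, the data are valid, the stations do not run out, and every query is blind. The real and ideal transcripts then agree, and the output is not $\epsilon$-stationary. As in Section B.4, a successful algorithm therefore needs
$$k>\frac{nm}{20}=\Omega(1/\sigma)=\Omega(\sqrt m\,\epsilon^{-3/2}).$$
Since $m$ has order $\min\{K,1/\epsilon\}$, this proves Theorem 4. ∎
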